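# On when separator inequalities describe the connected subgraph polytope: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Buchanan, and Butenko proved that the 0-1 bounds and the $a,b$-separator inequalities describe the connected subgraph polytope of a graph if and only if its independence number is at most two. We give a short proof of this theorem. A single exchange argument shows that, in such a graph, all connected sets that maximize a nonzero objective are tight for a common constraint. No lifting, perturbation of coefficients, or flow argument is needed. We also give short proofs of two of their results on indegree inequalities. Together with nonnegativity, these inequalities describe the polytope exactly for forests, and lifting them is strongly NP-hard even in bipartite 2-degenerate graphs.

**Keywords:** connected subgraph polytope; separator inequalities; indegree inequalities; exchange argument

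## 1 Introduction

Integer programs often require the selected vertices of a graph to be connected. To judge a linear formulation of this requirement, one can ask for which graphs it gives the convex hull of the feasible selections.

Throughout, $G=(V,E)$ is a finite simple graph with at least one vertex, and $\alpha(G)$ is its independence number. A set $S\subseteq V$ is *connected* if it is empty or $G[S]$ is connected. Its characteristic vector is $x^S$.

**Definition 1.** *The connected subgraph polytope of $G$ is*
$$\mathscr P(G):=\operatorname{conv}\{x^S \mid S\subseteq V \text{ is connected}\}.$$

Let $a$ and $b$ be distinct nonadjacent vertices. An *$a,b$-separator* is a set $C\subseteq V\setminus\{a,b\}$ that meets every path from $a$ to $b$. A connected set containing both $a$ and $b$ meets $C$, so $\mathscr P(G)$ satisfies

$$(a,b\text{-separator inequality})\qquad x_a+x_b-\sum_{i\in C}x_i\le 1. \tag{1}$$

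Thus $\mathscr P(G)$ is contained in
$$Q(G):=\{x\in[0,1]^V\mid x \text{ satisfies every inequality (1)}\}.$$

The main theorem of Wang, Buchanan, and Butenko [9, Theorem 3] states that $\mathscr P(G)=Q(G)$ if and only if $\alpha(G)\le 2$. Their proof of sufficiency determines the coefficients of an unknown facet in three stages:

1. The vertices with positive coefficients are pairwise nonadjacent.
2. If there are exactly two positive coefficients, both equal the right-hand side.
3. The remaining coefficients are then those of a separator inequality.

Each stage constructs a pair of auxiliary inequalities and proves them valid. Their proof of necessity uses sequential lifting.

The proof given here does not compute any coefficient. It reads a separator off the signs of the coefficients, and checks that the corresponding inequality is tight on the whole facet.

### 1.1 Our contributions

In Section 2, we prove both directions of the main theorem for all graphs, connected or not. One exchange argument (Lemma 3) replaces the three stages above, and one explicit point replaces the lifting argument. The only outside result used is the textbook fact stated as Lemma 1.

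In Section 3, which is not needed for the main theorem, we reprove two results on indegree inequalities. The first is the characterization of forests [9, Theorem 10], for which we do not assume the known result for trees. The second is the hardness of lifting [9, Theorem 7], for which a direct reduction from independent set replaces the satisfiability gadgets.

All three theorems are due to Wang et al. The contribution lies in the proofs.

### 1.2 Preliminaries and related work

Given vertex weights $\pi\in\mathbb R^V$, a connected set is *optimal* if it maximizes $\sum_{i\in S}\pi_i$ over all connected sets $S$. A set is *tight* for an inequality if equality holds at its characteristic vector. The polytope $\mathscr P(G)$ is full-dimensional, because it contains the origin and all unit vectors.

**Lemma 1** (standard; see [8, Section 8.4])**.** *A full-dimensional polytope is the solution set of its facet-defining inequalities. If a valid inequality with nonzero left-hand side holds at equality at every vertex of a facet, then it is a positive multiple of any inequality defining that facet.*

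The strategy of finding one constraint that is tight for all optimal solutions is the one Lovász [4] used for the matching polytope; see [7] for a survey of polyhedral proof methods. Several other ingredients have precedents:

- Treating adjacent vertices of nonnegative weight as a unit is standard preprocessing [9, Section 5.1].
- Paths that cross a separator only once are used in the proofs of Lemmas 8 and 9 of [9], where they serve to validate perturbed inequalities.
- Points equal to $\frac12$ on an independent set appear as examples in [9, Section 5] and [5, Section 2.2].

Before [9], Didi Biha, Kerivin, and Ng [1] proved an edge version of the main theorem, which essentially covers line graphs. Korte, Lovász, and Schrader [3] described $\mathscr P(G)$ for trees. More recently, Moura, Yaman, and Leus [5] found a common generalization of the separator and indegree inequalities.

The closest later work is that of Rehfeldt, Franz, and Koch [6], who compare LP relaxations and give a compact complete description of $\mathscr P(G)$ when $\alpha(G)\le3$. As we recall it, their analysis also reaches the case $\alpha(G)\le 2$ of the separator relaxation, by showing that contracting adjacent nonnegative vertices preserves the LP value and that the LP is exact for two positive vertices. We have not checked this recollection against their full text. Our proof of sufficiency needs neither step, since it compares only connected sets and never handles a fractional point.

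## 2 Separator Inequalities

**Theorem 1** (Wang et al. [9])**.** *For every graph $G$, we have $\mathscr P(G)=Q(G)$ if and only if $\alpha(G)\le2$.*

We begin with necessity.

**Lemma 2.** *If $\alpha(G)\ge3$, then $\mathscr P(G)\ne Q(G)$.*

*Proof.* Let $I$ be an independent set of size three, and let $x=\frac12x^I$. All coordinates of $x$ lie in $[0,\frac12]$, so $x\in Q(G)$. A convex combination of connected sets that equals $x$ can use only subsets of $I$. A connected subset of $I$ has at most one vertex, whereas the coordinates of $x$ sum to $\frac32$. Hence $x\notin\mathscr P(G)$. $\square$

Sufficiency comes from the next lemma, which holds in any graph.

**Lemma 3.** *Let $\pi\in\mathbb R^V$ be nonzero, and let $U=\{i\in V\mid\pi_i\ge0\}$. Suppose that at most two components of $G[U]$ contain a vertex of positive weight. Then there is a 0-1 bound or a separator inequality for which every optimal set is tight.*

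*Proof.* We use the following observation.

> $(*)$ If a connected set $T$ arises from an optimal set $S$ by adding vertices of nonnegative weight and deleting vertices of nonpositive weight, then $S$ and $T$ differ only in vertices of weight zero.

Indeed, $T$ would otherwise be heavier than $S$.

Suppose first that at most one component of $G[U]$ contains a positive vertex. Let $A$ be its vertex set, with $A=\emptyset$ if there is none, and fix $v$ with $\pi_v\ne0$. By $(*)$ with $T=A$, every optimal set $S$ has $x^S_v=x^A_v$. So all optimal sets are tight for the same bound on $x_v$.

Now suppose that two components, with vertex sets $A$ and $B$, contain positive vertices $a\in A$ and $b\in B$. Let $C$ be the set of vertices outside $A$ that have a neighbor in $A$. Since $A$ is a component of $G[U]$, all vertices of $C$ have negative weight. In particular, $C$ is disjoint from $A\cup B$. Every path from $B$ to $A$ meets $C$, so $a$ and $b$ are nonadjacent and $C$ is an $a,b$-separator.

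Given an optimal set $S$, define $T$ by the first rule that applies.

1. If $S$ misses $B$, let $T=A$.
2. If $S$ misses $A$, let $T=B$.
3. Otherwise, follow a path in $G[S]$ from $B$ to $A$ up to and including its first vertex in $C$. Let $R$ be the set of vertices visited, and let $T=A\cup R\cup B$.

The set $T$ is connected; in the third case, this is because $R$ starts in $B$ and ends at a neighbor of $A$. It is tight for (1), whose left-hand side at $x^T$ is $1+0-0$, $0+1-0$, or $1+1-1$, respectively.

In passing from $S$ to $T$, we add only vertices in $A\cup B$, which are nonnegative, and delete only vertices outside $A\cup B$, which are nonpositive. By $(*)$, the sets $S$ and $T$ agree on $\{a,b\}\cup C$. Thus $S$ is also tight for (1). $\square$

*Proof of Theorem 1.* By Lemma 2, it remains to show that $Q(G)\subseteq\mathscr P(G)$ when $\alpha(G)\le2$. Let $\pi x\le\pi_0$ define a facet of $\mathscr P(G)$. The vertices of this facet are the characteristic vectors of the optimal sets for $\pi$.

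Every induced subgraph of $G$ has at most two components, since choosing one vertex from each gives an independent set. So Lemma 3 supplies a constraint of $Q(G)$ that holds at equality at every vertex of the facet. By Lemma 1, this constraint is a positive multiple of $\pi x\le\pi_0$. Hence $Q(G)$ satisfies every facet-defining inequality of $\mathscr P(G)$, and $Q(G)\subseteq\mathscr P(G)$. $\square$

The same argument recovers the intermediate results of [9, Lemmas 8 and 9], which concern arbitrary graphs.

**Corollary 1.** *For any graph $G$, a facet-defining inequality of $\mathscr P(G)$ with at most two positive coefficients is a positive multiple of a 0-1 bound or of a separator inequality.*

*Proof.* Its coefficient vector satisfies the hypothesis of Lemma 3. Apply Lemma 1. $\square$

## 3 Indegree Inequalities

Each orientation of $G$, with indegrees $d_i$, gives an inequality

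$$(\text{indegree inequality})\qquad \sum_{i\in V}(1-d_i)x_i\le1.$$

As in [9], let $Q'(G)$ be the set of nonnegative vectors that satisfy all of these inequalities. No upper bounds are imposed.

Write $e_G(S)$ for the number of edges of $G[S]$. Each of these edges has its head in $S$, so every orientation and every $S\subseteq V$ satisfy

$$\sum_{i\in S}(1-d_i)\le |S|-e_G(S). \tag{2}$$

The right-hand side is at most one when $S$ is connected. Hence $\mathscr P(G)\subseteq Q'(G)$, as observed in [9, Lemma 11].

### 3.1 When the indegree inequalities suffice

The proof below uses the standard decomposition of a nonnegative vector into level sets. It includes the description for trees from [3].

**Theorem 2** (Wang et al. [9])**.** *For every graph $G$, we have $\mathscr P(G)=Q'(G)$ if and only if $G$ is a forest.*

*Proof.* If $S$ is the vertex set of a cycle, then the right-hand side of (2) is at most zero. Thus $2x^S\in Q'(G)\setminus\mathscr P(G)$.

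Conversely, let $G$ be a forest and let $x\in Q'(G)$. For $t\ge0$, put $S_t=\{i\in V\mid x_i>t\}$. For each nonempty connected set $K$, let $\lambda_K$ be the total length of the set of $t\geq 0$ for which $K$ is a component of $G[S_t]$. A vertex $i$ lies in exactly one such component when $t<x_i$, and in none otherwise. Therefore $x=\sum_K\lambda_Kx^K$.

The forest $G[S_t]$ has $|S_t|-e_G(S_t)$ components, so

$$\sum_K\lambda_K=\int_0^\infty\bigl(|S_t|-e_G(S_t)\bigr)\,dt=\sum_{i\in V}x_i-\sum_{\{i,j\}\in E}\min\{x_i,x_j\}\le1.$$

The last step is the indegree inequality obtained by directing each edge toward an endpoint attaining the minimum. Giving the remaining weight $1-\sum_K\lambda_K$ to the empty set shows that $x\in\mathscr P(G)$. $\square$

### 3.2 Hardness of lifting

Let $\sum_{i\ne v}\pi_ix_i\le1$ define a facet of $\mathscr P(G-v)$. *Lifting* $v$ into this inequality means computing the new coefficient $1-\zeta$ of $x_v$, where

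$$\zeta=\max\Bigl\{\sum_{i\in S\setminus\{v\}}\pi_i \Bigm| v\in S \text{ and } S \text{ is connected in } G\Bigr\}.$$

Our reduction uses an incidence graph with one added vertex, a construction familiar from reductions of covering problems to Steiner tree.

**Theorem 3** (Wang et al. [9])**.** *It is strongly NP-hard to lift a vertex $v$ into a facet-defining indegree inequality of $\mathscr P(G-v)$, even if $G$ is bipartite and 2-degenerate.*

*Proof.* We reduce from computing the independence number of a graph $H=(W,F)$, which is NP-hard [2]. Let $G$ have vertex set $W\cup F\cup\{v\}$. Join each $f\in F$ to its two endpoints in $W$, and join $v$ to all of $W$.

The graph $G$ is bipartite, with sides $W$ and $F\cup\{v\}$. It is 2-degenerate, because the vertices of $F$ have degree two and deleting them leaves a star.

Directing the edges of $G-v$ from $F$ to $W$ gives the indegree inequality

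$$\sum_{f\in F}x_f+\sum_{u\in W}(1-\deg_H u)\,x_u\le1. \tag{3}$$

The sets $\{f\}$ for $f\in F$, and $\{u\}\cup\{f\in F\mid u\in f\}$ for $u\in W$, are connected and tight for (3). Their $|F|+|W|$ characteristic vectors are linearly independent, since their span contains every unit vector. So (3) defines a facet of $\mathscr P(G-v)$.

Fix $X\subseteq W$. Among connected sets $S$ with $v\in S$ and $S\cap W=X$, the heaviest consists of $v$, $X$, and all $f\in F$ with an endpoint in $X$. There are $\sum_{u\in X}\deg_Hu-e_H(X)$ such $f$, so the degree terms cancel and

$$\zeta=\max_{X\subseteq W}\bigl(|X|-e_H(X)\bigr).$$

This maximum equals $\alpha(H)$ by the usual deletion argument. A maximum independent set attains the value $\alpha(H)$. Conversely, removing from $X$ one endpoint of each edge of $H[X]$ leaves an independent set of size at least $|X|-e_H(X)$.

The construction takes polynomial time, and the coefficients of (3) are at most $|W|$ in absolute value. The problem is therefore strongly NP-hard. $\square$

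## 4 Conclusion

The condition $\alpha(G)\le2$ enters the proof of sufficiency once: it ensures that the vertices of nonnegative weight induce at most two components. Up to vertices of weight zero, an optimal set is then empty, one component, or both components joined by a path. This forces a common tight constraint, and hence the description of $\mathscr P(G)$. When $\alpha(G)\ge3$, a half-integral point on three independent vertices shows that the description fails.
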